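# Exact Locality and Tight Time Bounds for Interpreting Regular Summary-Free Theme Aspect Argumentation Graphs over a Finite Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argumentation may look sound under each of its themes and still be fallacious when several themes are read together. The theme aspect argumentation model of Arisaka, Nakai, Kawamoto and Ito therefore imposes its core constraints on every set of themes. We determine how much of this quantification is needed to decide whether a graph has a fallacy-free interpretation over a given finite Boolean algebra $D$. We consider graphs without summary pointers whose edges and pointers respect the themes of their statements. For $|D|\ge 16$, sets of at most $|D|/4$ themes suffice, and this number is exact. It falls to $\log_2|D|$ if attacks must be contraries and supports must be affirmations, and it becomes infinite if summary pointers are admitted. We then show that, for fixed $D$ and the same class of graphs, the nondeterministic time complexity of the problem is $n^{\Theta(\sqrt{|D|})}$ as $|D|$ grows. The lower bound needs no complexity assumption and holds for graphs with ordinary statements and attacks only.

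## 1. Introduction

A speaker accused of a fallacy can answer that they were misread. The accusation is much stronger if the fallacy remains under every reading that the agreed vocabulary allows. This paper studies what it takes to establish that.

### 1.1 The big picture

In the theme aspect argumentation model (Arisaka et al., 2022), a typed graph records the rhetoric and a Boolean algebra $D$ supplies the vocabulary. An interpretation $\mathcal I$ gives each statement a meaning under each *context*, that is, each set of themes. A fallacy is a violation of formal constraints, of which the basic ones are called **Core**.

Arisaka et al. give a polynomial-time test for the existence of suitable $D$ and $\mathcal I$ when both may be chosen freely. They obtain $\Pi_2^p$-completeness when both are given, with lower complexity when there are only polynomially many contexts. As future work, they propose finding restrictions that reduce the cost, and generating $\mathcal I$ automatically from the graph and $D$. We show how far these two aims can be combined.

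### 1.2 The high-level research problem: how many themes must be read together

With $m$ themes there are $2^m$ contexts. It is natural to interpret only the contexts with at most $r$ themes. For which $r$ does success on these contexts guarantee success on all of them?

### 1.3 A solution to the high-level research problem: a quarter of the algebra

For regular summary-free graphs (Definition 1) and $|D|\ge16$, the least such $r$ is $|D|/4$. It does not depend on the size of the graph, but it grows quickly with the vocabulary. Over two, three and four propositional letters it is 4, 64 and 16,384.

### 1.4 The low-level research problem: the cost of finding an interpretation

It follows that the existence problem for these graphs is in NP for each fixed $D$, with an exponent linear in $|D|$. Could another algorithm do better, perhaps with an exponent independent of $D$?

### 1.5 A solution to the low-level research problem: a square root

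The exponent can be lowered to $O(\sqrt{|D|})$ by also examining a few very large contexts. No algorithm, even a nondeterministic one, lowers it by more than a further constant factor.

### 1.6 Contributions and the structure of the paper

Section 2 discusses earlier work and Section 3 recalls the model. Let $D$ have $k\ge2$ atoms. For regular summary-free graphs, we prove the following.

- The number of themes that must be read together is exactly $\max\{k,2^{k-2}\}$. (Section 4)
- It is exactly $k$ under the additional constraints **das** and **nwci**. For **Core** alone and $k\ge3$, no finite bound survives the admission of summary pointers. (Section 5)
- The existence problem over $D$ is solvable in nondeterministic time $n^{O(\sqrt{|D|})}$. For large $|D|$ it requires nondeterministic time $n^{\Omega(\sqrt{|D|})}$. (Section 6)

The longer proofs are in *Appendix: proofs*.

## 2. Related Work

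### 2.1 Contexts and logic in argumentation

The closest work is Arisaka et al. (2022). We use its definitions and none of its theorems. It does not analyse the case in which $D$ is given and $\mathcal I$ is sought, and we know of no published bounds for that case.

Creignou et al. (2013) classify the complexity of logic-based argumentation when the formulas are given. Sadowski and Chudziak (2026) obtain NP-completeness results for choosing a set of active perspectives that makes an argument acceptable. By contrast, we must choose meanings for all contexts at once, and these choices constrain one another.

### 2.2 Greedy colouring

If first-fit colouring can use $j$ colours on a graph, it can do so on an induced subgraph with at most $2^{j-1}$ vertices, and binomial trees are extremal (Zaker, 2006; Bonnet et al., 2015). We borrow both the doubling argument and the trees. Our setting needs more, since the colours are partially ordered, supports demand comparability, and colourings must be monotone across contexts. The use of a clique as a palette in Lemma 2 is also standard.

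### 2.3 Unconditional polynomial lower bounds

Adachi et al. (1984) and Berkholz (2013) derive polynomial lower bounds for pebble games and consistency tests from the deterministic time hierarchy. We follow their method with the nondeterministic hierarchy of Cook (1973). Our intermediate problem is a many-valued form of the dependency quantified Boolean formulas of Peterson and Reif (1979).

## 3. Theme Aspect Argumentation over a Fixed Algebra

### 3.1 Technical preliminaries

Throughout, $D$ is a finite Boolean algebra, $K$ is its set of atoms, and $k=|K|\ge2$. Thus $|D|=2^k$.

A *typed argumentation graph* is a finite directed graph of statements over a finite set $\mathit{Themes}$. Each statement $s$ has a non-empty set $\Pi(s)$ of themes. Each edge $e$ is an attack, a support or both, and has a non-empty set $L(e)$ of themes, which we call its *label*. A statement is *ordinary*, or a pointer $t.a$ to an ordinary statement $a$ of the graph, or a *summary pointer* $t.\mathcal C$. Here $t$ is a theme.

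An *interpretation* assigns to each context $T$ and statement $s$ a set $\mathcal I(T,s)\subseteq D$. It also assigns to $T$ a set $\mathcal I(T,\omega)\subseteq D$. If $\mathcal I(T,s)$ is non-empty, its meet is the *effective aspect* of $s$ under $T$. **Core** consists of the following constraints.

- **aass.** If $\emptyset\ne T\subseteq L(e)$, both ends of $e$ have effective aspects under $T$. These are distinct if $e$ is an attack, and comparable if $e$ is a support.
- **i, bat, mat.** $\mathcal I(T,\omega)$ includes every $\mathcal I(T,s)$, is empty or a subalgebra, and is monotone in $T$.
- **vi.** $\mathcal I(\emptyset,s)=\emptyset$.
- **pr.** $\mathcal I(T,s)$ is included in $\mathcal I(T\cap\Pi(s),s)$ if $s$ is ordinary, in $\mathcal I(T\cap(\Pi(s)\cup\{t\}),a)$ if $s=t.a$, and in $\mathcal I(T\cap(\Pi(s)\cup\{t\}),s)$ if $s=t.\mathcal C$.
- **manss.** $\mathcal I(T,s)$ is monotone in $T$ unless $s$ is a summary pointer.
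- **ss.** If $T\subseteq\Pi(s)$, an effective aspect of $s$ under $T$ is neither $\mathbf 0$ nor $\mathbf 1$.

**Definition 1 (Regular and summary-free graphs).** A graph is *regular* if it satisfies three conditions:

- The label of each edge is included in $\Pi(s)$ for both of its ends $s$.
- For each pointer $t.a$, we have $t\in\Pi(a)$ and $\Pi(t.a)\subseteq\Pi(a)$.
- For each pointer $t.\mathcal C$, some statement has theme $t$.

A graph is *summary-free* if it has no summary pointer. ♠

The last two conditions are the graphic constraints **nnp** and **kos** of Arisaka et al., and the first strengthens their **tr**. For graphs of ordinary statements, regularity loses nothing: an irregular one violates **pr**, **vi** or **aass** using only a single theme.

**Definition 2 (Locality number).** An interpretation is *normal* if it satisfies **Core**. It is *$r$-normal* if it satisfies all instances of **Core** whose contexts have at most $r$ themes. The *locality number* $\lambda(D)$ is the least $r\ge1$ such that every regular summary-free graph with an $r$-normal interpretation over $D$ has a normal interpretation over $D$. ♠

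### 3.2 Profiles

It is convenient to record only the atoms that a statement rules out. From now on contexts are non-empty, and $\mathcal F_r$ is the family of contexts with at most $r$ themes.

We order the *pairs* $(s,T)$ of a statement and a context. Put $(s,T)\le(s',T')$ if the pairs are equal, or if $s$ is not a summary pointer, $T\subseteq T'$, and $s$ equals or points to $s'$.

Two subsets of $K$ *clash* on an edge $e$ if they are equal and $e$ is an attack, or if they are incomparable and $e$ is a support.

**Definition 3 (Profile).** A *profile* on a family $\mathcal F$ of contexts gives each pair $(s,T)$ with $T\in\mathcal F$ a *value* $g(s,T)\subseteq K$, such that:

- (P1) $g$ is monotone on pairs;
- (P2) no value equals $K$;
- (P3) if $T\subseteq L(e)$, the values of the ends of $e$ at $T$ are non-empty and do not clash on $e$.

A profile on all contexts is *global*. ♠

**Lemma 1 (Profiles and interpretations).** *A regular graph has an $r$-normal interpretation over $D$ iff it has a profile on $\mathcal F_r$. In particular, it has a normal interpretation iff it has a global profile.*

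## 4. The Locality of the Core Constraints

**Theorem 1 (Exact locality).** *For regular summary-free graphs, $\lambda(D)=\max\{k,2^{k-2}\}$. Hence $\lambda(D)=|D|/4$ whenever $|D|\ge16$.*

The theorem follows from Propositions 1 and 2 below.

**Example 1 (A clash that neither theme shows).** Let $s$ attack $y$ with label $\{t_1,t_2\}$, and let $p,q$ be propositional letters. Suppose $s$ means $p$ under $t_1$ and $q$ under $t_2$, while $y$ means $q$ under $t_1$ and $p$ under $t_2$. The attack is legitimate under each theme. Under both themes, the weakest permitted meaning of each statement is $p\wedge q$, so one of them must be strengthened. The strengthened statement may then clash with a third one in a larger context. Theorem 1 measures how many themes such a cascade can involve. ♣

### 4.1 The lower bound

We first arrange for a graph to name individual values. Let $P$ be the set of non-empty proper subsets of $K$.

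**Definition 4 (Ban system).** A *ban system* is a graph together with a set of bans. The graph has at least two themes, only attack edges, no pointers $t.a$, and $\Pi(s)=\mathit{Themes}$ for all $s$. A *ban* is a triple $(s,A,L)$ of a statement, a set $A\in P$ and a context. A *solution* on $\mathcal F$ is a profile on $\mathcal F$ such that, for every ban $(s,A,L)$,
$$g(s,T)\in P\setminus\{A\}\quad\text{for all }T\in\mathcal F\text{ with }T\subseteq L.$$
To *confine* $s$ to a list $\Lambda\subsetneq P$ is to add the bans $(s,A,\mathit{Themes})$ for all $A\in P\setminus\Lambda$. ♠

In our constructions, an edge has label $\mathit{Themes}$ unless we say otherwise.

**Lemma 2 (Attacks express bans).** *From a ban system $\Sigma$ one can compute a regular graph $G_\Sigma$ in time polynomial in $|\Sigma|$ and $|D|$, adding only ordinary statements and attacks, such that:*

1. *every solution of $\Sigma$ on a family $\mathcal F$ extends to a profile of $G_\Sigma$ on $\mathcal F$;*
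2. *if $G_\Sigma$ has a global profile, then $\Sigma$ has a global solution.*

The next gadget doubles the number of conditions that it tests with each additional atom.

**Lemma 3 (Conjunction trees).** *Let $2\le j\le k-1$, let $x_1,\dots,x_j$ be distinct atoms, and let $B_1,\dots,B_{2^{j-2}}$ be non-empty sets of themes, not necessarily distinct. Choose one of two variants.*

- *Increasing: $Y_i=\{x_1,\dots,x_i\}$, and $T$ passes $B$ if $T\cap B\ne\emptyset$.*
- *Decreasing: $Y_i=K\setminus\{x_1,\dots,x_i\}$, and $T$ passes $B$ if $|T\cap B|\le1$.*

*There is a ban system with $2^{j-2}$ ordinary statements, including a root $v$ confined to $\{Y_1,\dots,Y_j\}$, such that:*

1. *in every global solution, $g(v,T)=Y_j$ whenever $T$ passes every $B_l$;*
2. *in some global solution, $g(v,T)=Y_j$ exactly when $T$ passes every $B_l$.*

We call $Y_j$ the *final value* of the tree.

**Proposition 1 (Fallacies that need every theme).** *For $m=\max\{k,2^{k-2}\}$, some regular graph with $m$ themes, ordinary statements and attacks only has an $(m-1)$-normal interpretation over $D$ but no normal one.*

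**Proof.** By Lemmas 1 and 2, it suffices to give a ban system that is solvable on the proper subsets of $\mathit{Themes}$ but not globally. Write $K=\{x_1,\dots,x_k\}$.

Suppose $m=k$. Take one statement $z$ and the bans $(z,A,\{t_i\})$ for all $i$ and all $A\ne\{x_i\}$. A global solution would have $g(z,\mathit{Themes})=K$. On proper subsets, $g(z,T)=\{x_i:t_i\in T\}$ is a solution.

Suppose $m=2^{k-2}$. Take two increasing trees, one for $x_1,\dots,x_{k-1}$ and one for the reversed sequence. Let the $m$ sets that they test be the $m$ singletons of themes, and let one root attack the other. The lists of the roots share only their final value. At $\mathit{Themes}$, both roots are forced to take it. At any other context, the solutions of Lemma 3(2) give it to at most one root. □

### 4.2 The upper bound

**Proposition 2 (Extension from small contexts).** *Let $r=\max\{k,2^{k-2}\}$. If a regular summary-free graph has a profile on $\mathcal F_r$, it has a global profile.*

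The proof takes a pointwise minimal profile and extends it by unions. In a minimal profile, a statement that has already ruled out $i\ge1$ atoms is strengthened only to avoid a clash. We show that the clash is visible on at most $2^{i-1}$ themes.

## 5. More Constraints and More Statements

Two features of the model account for Theorem 1. The first is its generous reading of attack and support. Arisaka et al. offer two optional constraints, **das** and **nwci**, that narrow this reading. In the presence of **Core**, they together require the effective aspects at the ends of an attack to have meet $\mathbf 0$, and those at the ends of a support to be equal.

**Proposition 3 (Contraries and affirmations).** *If **das** and **nwci** are both added to **Core** in Definition 2, the locality number for regular summary-free graphs is $k=\log_2|D|$.*

The second feature is that all statements other than summary pointers are monotone.

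**Proposition 4 (Summaries destroy locality).** *Let $k\ge3$. For every $m\ge2$, some regular graph with $m$ themes and $m$ summary pointers has an $(m-1)$-normal interpretation over $D$ but no normal one.*

## 6. Computational Complexity

Let $\mathrm{Int}(D)$ be the problem of deciding whether a regular summary-free graph has a normal interpretation over $D$. We write $n$ for the input length and measure time on multitape Turing machines. The empty intersection of labels is $\mathit{Themes}$.

### 6.1 The upper bound

**Theorem 2 (Two-sided locality).** *For a regular summary-free graph, let $\mathcal F^*$ consist of the contexts with at most $2\sqrt{|D|}$ themes and the non-empty intersections of at most $\sqrt{|D|}$ labels. If the graph has a profile on $\mathcal F^*$, it has a global profile.*

The proof handles values with at most $k/2$ atoms from below, as in Proposition 2. It handles the other values from above by a dual argument. Each cascade then has only half the depth.

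### 6.2 Preparation for the lower bound

**Definition 5 (Box formula).** A *box formula* has variables $x_1,\dots,x_N$ ranging over $\{0,\dots,M-1\}$, where $M\ge2$ is written in unary. It has Boolean function symbols $f$, each applied to a fixed non-empty set $S_f$ of variables. Each *clause* is a disjunction of three literals $f$ or $\neg f$, together with a box $\beta_1\times\dots\times\beta_N$ with non-empty sides. The formula is *true* if functions can be chosen so that every clause holds at every point of its box. ♠

**Lemma 4 (Box formulas simulate machines).** *There is an absolute constant $c_1$ such that, for every integer $a\ge1$, each language in $\mathrm{NTIME}(n^a)$ reduces in time $O(n^{c_1})$ to the truth of box formulas with $8a+4$ variables.*

**Lemma 5 (Attacks simulate box formulas).** *Let $k\ge10$. From a box formula $\Phi$ with $N\le2^{\lfloor k/2\rfloor-5}$ variables, one can compute a ban system of ordinary statements that has a global solution iff $\Phi$ is true. This takes time polynomial in $|\Phi|$ and $|D|$.*

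The square root appears here for a matching reason. Half of the atoms are spent on detecting that a context gives each relevant variable a value. The other half are spent on detecting that it gives no variable two values.

### 6.3 The tight bound

**Theorem 3 (Nondeterministic time).** *There are absolute constants $c,C>0$ such that $\mathrm{Int}(D)\in\mathrm{NTIME}(n^{C\sqrt{|D|}})$ for every finite $D$ with at least two atoms, and $\mathrm{Int}(D)\notin\mathrm{NTIME}(n^{c\sqrt{|D|}})$ for every sufficiently large finite $D$. The lower bound holds for graphs with ordinary statements and attacks only.*

**Proof.** The family $\mathcal F^*$ can be listed in time $n^{O(\sqrt{|D|})}$. Guess values on it and check (P1)–(P3). This decides $\mathrm{Int}(D)$ by Lemma 1 and Theorem 2.

For the lower bound, let $a$ be the largest integer with $8a+4\le2^{\lfloor k/2\rfloor-5}$. For large $k$ we have $a\ge2$ and $a=\Theta(\sqrt{|D|})$. By Lemmas 4, 5, 2 and 1, every language in $\mathrm{NTIME}(n^a)$ reduces to $\mathrm{Int}(D)$ in time $O(n^{c_2})$, where $c_2$ does not depend on $D$. The reduction produces only ordinary statements and attacks.

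If $\mathrm{Int}(D)\in\mathrm{NTIME}(n^b)$ with $b\ge1$, it follows that $\mathrm{NTIME}(n^a)\subseteq\mathrm{NTIME}(n^{c_2b})$. Since $\mathrm{NTIME}(n^a)\not\subseteq\mathrm{NTIME}(n^{a-1})$ (Cook, 1973), we get $b>(a-1)/c_2$. □

**Corollary 1 (A given algebra).** *If the finite algebra $D$ is part of the input, deciding whether a graph has a normal interpretation over $D$ is not in NP, and hence not in P.*

**Proof.** Membership in NP would give one exponent that works for every fixed $D$. □

## 7. Conclusions

We studied the interpretation of regular summary-free graphs over a given finite algebra.

- For $|D|\ge16$, contexts may be limited to $|D|/4$ themes without missing an unavoidable **Core**-fallacy. They may not be limited to fewer.
- Examining intersections of labels as well brings the nondeterministic exponent down to $\Theta(\sqrt{|D|})$, which is optimal up to a constant factor.
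- No polynomial-time procedure can always generate a normal $\mathcal I$ from the graph and $D$ or correctly report that none exists.

### 7.1 Future research directions

We have not determined the locality number when only one of **das** and **nwci** is imposed, or under the constraint groups **E** and **F** of Arisaka et al. The constants in Theorem 3 are also open.

## Appendix: table of notations

| Notation | Description | First appears in |
|---|---|---|
| $K$, $k$ | the atoms of $D$ and their number | Sec. 3.1 |
| $L(e)$ | the themes of the edge $e$ | Sec. 3.1 |
| $\lambda(D)$ | the locality number | Def. 2 |
| $\mathcal F_r$ | the contexts with at most $r$ themes | Sec. 3.2 |
| $g(s,T)$ | the atoms that $s$ rules out under $T$ | Def. 3 |
| $P$ | the non-empty proper subsets of $K$ | Sec. 4.1 |
| $\mathcal F^*$ | small contexts and intersections of few labels | Thm. 2 |

## Appendix: proofs

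### Proof of Lemma 1

Let $\mathcal I$ be $r$-normal. Let $g(s,T)$ be the set of atoms not below the effective aspect of $s$ under $T\cap\Pi(s)$, and let it be empty if there is no effective aspect. Then **ss** gives (P2), and **manss** gives (P1) for a fixed statement. For $p=t.a$, the constraints **pr** and **manss** and the inclusion $\Pi(p)\subseteq\Pi(a)$ give
$$\mathcal I(T\cap\Pi(p),p)\subseteq\mathcal I(T\cap\Pi(p),a)\subseteq\mathcal I(T\cap\Pi(a),a),$$
which completes (P1). If $T\subseteq L(e)$, then $T\cap\Pi(s)=T$ at both ends of $e$, so **aass** and **ss** give (P3).

Conversely, let $g$ be a profile on $\mathcal F_r$. Put $g(s,\emptyset)=\emptyset$ and $\mathcal I(T,\omega)=D$. For $|T|\le r$, let $\mathcal I(T,s)$ consist of the elements other than $\mathbf 1$ that lie above every atom outside $g(s,T\cap\Pi(s))$.

This set grows with the value and is empty when the value is empty. Otherwise its meet is the join of the atoms outside the value, which is neither $\mathbf 0$ nor $\mathbf 1$. All constraints follow at once, except **pr** for $p=t.a$. That case follows from
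$$g(p,T\cap\Pi(p))\subseteq g(a,T\cap\Pi(p))\subseteq g\bigl(a,T\cap(\Pi(p)\cup\{t\})\cap\Pi(a)\bigr).\qquad\square$$

### Proof of Lemma 2

Fix two themes $t_1,t_2$, and let $R=\{(A,B)\in P^2:A\cup B\ne K\}$. We build $G_\Sigma$ in three steps. All new statements are ordinary and have every theme.

1. For each $(A,B)\in R$, add a statement $z_{AB}$ with the bans $(z_{AB},A',\{t_1\})$ for $A'\ne A$ and $(z_{AB},B',\{t_2\})$ for $B'\ne B$.
2. Add statements $c_A$ for $A\in P$, with an attack between every two.
3. Replace each ban $(s,A,L)$, old or new, by a fresh statement. It attacks every $c_B$ with $B\ne A$, and it attacks $s$ with label $L$.

For (1), give the constant value $A$ to $c_A$ and to each statement that replaces a ban of $A$. Give $z_{AB}$ the union of $A$ (if $t_1\in T$) and $B$ (if $t_2\in T$). This satisfies (P1)–(P3).

For (2), let $g$ be a global profile. For each $T$, the map $\pi_T(A)=g(c_A,T)$ is an injection of $P$ into itself, hence a bijection. We have $\pi_T(A)\subseteq\pi_{\mathit{Themes}}(A)$, and the sizes on the two sides have the same sum over $A$. So all $\pi_T$ equal one bijection $\pi$.

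The statement that replaces $(s,A,L)$ can then only have the value $\pi(A)$. Hence $g(s,T)\in P\setminus\{\pi(A)\}$ for $T\subseteq L$. In particular, $z_{AB}$ has the values $\pi(A)$ at $\{t_1\}$ and $\pi(B)$ at $\{t_2\}$. By (P1) and (P2), $(\pi(A),\pi(B))\in R$. Thus $\pi$ maps the finite relation $R$ injectively into itself, and therefore onto itself.

Now $A\subseteq A'$ holds iff $(A',B)\in R$ implies $(A,B)\in R$ for every $B\in P$. For the "if" direction, take $B=K\setminus A$. So $\pi$ is an automorphism of $(P,\subseteq)$, and is therefore induced by a permutation of $K$. Applying the inverse permutation to all values gives a global solution of $\Sigma$. □

### Proof of Lemma 3

We use induction on $j$. Confine $v$ to $\{Y_1,\dots,Y_j\}$. For each $t\in B_1$, add the ban $(v,Y_1,\{t\})$ in the increasing variant, and the ban $(v,Y_1,(\mathit{Themes}\setminus B_1)\cup\{t\})$ in the decreasing variant.

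For $2\le i<j$, add a tree of the same variant for the reversed sequence $x_i,\dots,x_1$ and the sets $B_l$ with $2^{i-2}<l\le2^{i-1}$. Let its root $v_i$ attack $v$. The final value of this tree is $Y_i$. Because of the reversal, $Y_i$ is the only common member of the lists of $v$ and $v_i$. The number of statements is $1+\sum_{i=2}^{j-1}2^{i-2}=2^{j-2}$.

For (1), let $T$ pass every $B_l$. Then $g(v,T)\ne Y_1$. In the decreasing variant a ban says so directly. In the increasing variant, $g(v,T)\supseteq g(v,\{t\})\supsetneq Y_1$ for $t\in T\cap B_1$. By induction $g(v_i,T)=Y_i$ for $2\le i<j$, so only $Y_j$ remains for $v$.

For (2), use the solutions given by induction on the subtrees. Put $g(v,T)=Y_i$, where $i\le j$ is largest such that $T$ passes the first $\lfloor2^{i-2}\rfloor$ sets. In both variants this is monotone and respects the bans. If $v$ and $v_i$ both had the value $Y_i$, then $T$ would pass the first $2^{i-1}$ sets, contrary to the choice of $i$. □

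### Proof of Proposition 2

We prepare in greater generality, for later use. Let $r\ge1$ and $\mathcal F\supseteq\mathcal F_r$. Let $g$ be a pointwise minimal profile on $\mathcal F$ of a summary-free graph. Extend it to all contexts by
$$g(s,T)=\bigcup\{g(s,T'):T'\in\mathcal F,\ T'\subseteq T\}.$$
The extension agrees with $g$ on $\mathcal F$. It satisfies (P1) and the non-emptiness requirement in (P3). We write $g(s,t)$ for $g(s,\{t\})$.

Let $h(s,T)$ be the union of the values of all pairs strictly below $(s,T)$. Call $(s,T)$ *primitive* if $h(s,T)\ne g(s,T)$, and call $|h(s,T)|$ its *depth*. The following facts are immediate.

- A primitive pair has its context in $\mathcal F$, and its depth is less than the size of its value.
- Each of $g(s,T)$ and $h(s,T)$ is a union of values of primitive pairs $\le(s,T)$.
- $(\dagger)$ If $g(s,T)\not\subseteq X$, a minimal pair $\le(s,T)$ whose value is not included in $X$ is primitive. Its depth is at most $|X\cap g(s,T)|$.

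Let $Q(i)$ be the assertion that every primitive pair of depth $d\le i$ has at most $\max\{1,2^{d-1}\}$ themes in its context.

**Inner-Lemma 1 (Covers).** *Assume $i\ge1$ and $Q(i-1)$. Let $X$ have $i$ atoms and be a union of values of primitive pairs $\le(s,T)$. Then at least one of the following holds.*

- *(a) $X\subseteq g(s,T')$ for some context $T'\subseteq T$ with $|T'|\le2^{i-2}$.*
- *(b) Every atom of $X$ lies in $g(s,t)$ for some $t\in T$.*

*In either case, $X\subseteq g(s,T')$ for some $T'\subseteq T$ with $|T'|\le\max\{i,2^{i-2}\}$.*

**Inner-proof.** Choose an irredundant family of $q$ such pairs whose values have union $X$. Each value contains an atom that the others lack. So each value has at most $i-q+1$ atoms, and each pair has depth at most $i-q$.

If $q=i$, all the contexts are singletons and (b) holds. Otherwise the union of the contexts has at most $q\,2^{i-q-1}\le2^{i-2}$ themes, and (a) holds. ∎

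**Inner-Lemma 2 (Clashes).** *Keep the assumptions of Inner-Lemma 1, and assume $g(s,t)\subseteq X$ for all $t\in T$. Let $e$ join $s$ and $y$, let $T\subseteq L(e)$, and let $X$ and $g(y,T)$ clash on $e$. Then there is a context $T'\subseteq T$ with $|T'|\le2^{i-1}$ such that, if $g(s,T')\subseteq X$, the values $g(s,T')$ and $g(y,T')$ clash on $e$.*

**Inner-proof.** Suppose $i=1$, and take any $t\in T$. Then $g(s,t)=X$. If $g(y,T)=X$, the non-empty set $g(y,t)$ equals $X$. If $g(y,T)$ is incomparable with $X$, then $g(y,t)$ is disjoint from $X$. So $T'=\{t\}$ works. From now on let $i\ge2$.

*Case 1: $e$ is a support, and $X$ and $g(y,T)$ are incomparable.* Choose $x\in X\setminus g(y,T)$. Some primitive pair $\le(s,T)$ has a value that contains $x$ and is included in $X$. By $(\dagger)$, some primitive pair $\le(y,T)$ has a value not included in $X$ and depth at most $|X\cap g(y,T)|$.

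Both depths are at most $i-1$, so the union $T'$ of the two contexts has at most $2^{i-1}$ themes. We have $x\in g(s,T')\setminus g(y,T')$ and $g(y,T')\not\subseteq X$. If $g(s,T')\subseteq X$, the two values are therefore incomparable.

*Case 2: $e$ is an attack, and $g(y,T)=X$.* It suffices to find $T'$ at which the values of both $s$ and $y$ include $X$. For each $t\in T$, the sets $g(s,t)$ and $g(y,t)$ are distinct non-empty subsets of $X$. Apply Inner-Lemma 1 to both statements.

- If (a) holds for both, take the union of the two contexts.
- If (a) holds for one and (b) for the other, start with the context given by (a). The other statement already has an atom of $X$ there, so $i-1$ further themes suffice. The total is at most $2^{i-2}+i-1\le2^{i-1}$.
- If (b) holds for both, each missing atom costs at most one theme. If some $t$ has $|g(s,t)|+|g(y,t)|\ge3$, start with $\{t\}$ and add at most $2i-3$ themes. Otherwise all these values are singletons. Choose any $t$, and use (b) to choose $t'$ with $g(s,t')=g(y,t)$. Both statements have at least two atoms of $X$ at $\{t,t'\}$, so at most $2i-4$ further themes are needed. Either way the total is at most $2i-2\le2^{i-1}$. ∎

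**Inner-Lemma 3 (Primitive pairs have small contexts).** *$Q(0)$ holds, and $Q(i)$ holds for every $i\ge1$ with $2^{i-1}\le r$.*

**Inner-proof.** We use induction on $i$. Let $(s,T)$ be primitive of depth $i$ with $|T|\ge2$, and put $X=h(s,T)$. Replacing the single value $g(s,T)$ by $X$ preserves (P1) and (P2) on $\mathcal F$. By minimality it violates (P3), for some edge $e$ at $s$ with $T\subseteq L(e)$.

For $t\in T$ we then have $\emptyset\ne g(s,t)\subseteq X$. So $i\ge1$, which proves $Q(0)$.

As $X$ is non-empty, the violation is a clash. The edge is not a loop, because an attack loop admits no profile and a support loop never clashes. So $X$ clashes with $g(y,T)$, where $y$ is the other end of $e$. Inner-Lemma 2 gives $T'\subseteq T$ with $|T'|\le2^{i-1}\le r$. If $T'\ne T$, then $g(s,T')\subseteq X$, and $g$ has a clash at $T'\in\mathcal F$. Hence $T=T'$. ∎

Now take $r=\max\{k,2^{k-2}\}$ and $\mathcal F=\mathcal F_r$. Then $Q(k-1)$ holds.

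If $g(s,T)=K$, Inner-Lemma 1 gives a context in $\mathcal F_r$ with the value $K$, which is impossible. So (P2) holds everywhere.

Suppose $g(s,T)$ and $g(y,T)$ clash on an edge whose label includes $T$. Apply Inner-Lemma 2 to $X=g(s,T)$, which has between $1$ and $k-1$ atoms. It gives $T'\in\mathcal F_r$, and $g(s,T')\subseteq X$ holds by monotonicity. So there is a clash on $\mathcal F_r$, which is impossible. The extension is therefore a global profile. □

### Proof of Proposition 3

The two constraints concern only the effective aspects at the ends of edges, which the proof of Lemma 1 preserves. So that lemma applies with (P3) strengthened: the two values must have union $K$ for an attack and be equal for a support.

Let $g$ be such a profile on $\mathcal F_k$, and put $\bar g(s,T)=\bigcup_{t\in T}g(s,t)$. Unions preserve (P1) and the strengthened (P3). If $\bar g(s,T)=K$, then a set $T'$ of at most $k$ themes already gives $K$, and $g(s,T')=K$ by monotonicity. This is impossible, so $\bar g$ is global.

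For the lower bound, take themes $t_1,\dots,t_k$ and ordinary statements $z,c_1,\dots,c_k$ that have every theme. Put an attack between every two $c_i$, and let $z$ attack $c_i$ with label $\{t_i\}$.

In a global profile, the sets $K\setminus g(c_i,T)$ are disjoint and non-empty. They are therefore singletons $\{x_i\}$, and by monotonicity they do not depend on $T$. Then $x_i\in g(z,t_i)$, so $g(z,\mathit{Themes})=K$, a contradiction. On $\mathcal F_{k-1}$, the values $g(c_i,T)=K\setminus\{x_i\}$ and $g(z,T)=\{x_i:t_i\in T\}$ meet all requirements. □

### Proof of Proposition 4

Name three atoms $1,2,3$. Let $A_i=\{2\}$ for odd $i$ and $A_i=\{3\}$ for even $i$. We form a ban system over $t_1,\dots,t_m$.

- For each $i$, an ordinary statement $u_i$ is confined to $\{\{1\},\{1,2\}\}$ and has the ban $(u_i,\{1\},\{t_i\})$.
- For each $i$, the summary pointer $w_i=t_i.\mathcal C$ is confined to $\{A_i,\{1,2\},A_{i+1}\}$. We remove $A_1$ from the list of $w_1$ and $A_{m+1}$ from the list of $w_m$.
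- Each $u_i$ attacks $w_i$, and $w_i$ attacks $w_{i+1}$ for $i<m$.

In a global solution, every $u_i$ has the value $\{1,2\}$ at $\mathit{Themes}$. This forces $w_1,\dots,w_{m-1}$ in turn to take $A_2,\dots,A_m$, and leaves no value for $w_m$.

At any other context $T$, give $u_l$ the value $\{1,2\}$ if $t_l\in T$, and $\{1\}$ otherwise. Choose $i$ with $t_i\notin T$. Give $w_l$ the value $A_{l+1}$ for $l<i$, the value $\{1,2\}$ for $l=i$, and the value $A_l$ for $l>i$. Since (P1) does not restrict summary pointers, this is a solution on $\mathcal F_{m-1}$. Lemmas 1 and 2 finish the proof. □

### Proof of Theorem 2

Let $\ell=\lfloor k/2\rfloor$. The family $\mathcal F^*$ contains all contexts with at most $2^{\ell+1}$ themes, and all non-empty intersections of at most $2^{k-\ell-1}$ labels.

**Step 1: from below.** Let $g$ be a minimal profile on $\mathcal F^*$, extended by unions as in the proof of Proposition 2. By Inner-Lemma 3, $Q(\ell)$ holds. Call a pair *low* if its $g$-value has at most $\ell$ atoms, and *high* otherwise. Every pair above a high pair is high. We need two facts.

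- (L1) If $(s,T)$ is low, then $g(s,T')=g(s,T)$ for some $T'\subseteq T$ with $|T'|\le2^{\ell-1}$.
- (L2) If $(s,T)$ is high, then $(s,T')$ is high for some $T'\subseteq T$ with $|T'|\le2^\ell$.

For an empty value, any singleton proves (L1). Otherwise use Inner-Lemma 1 and $\max\{\ell,2^{\ell-2}\}\le2^{\ell-1}$.

For (L2), we may assume that $(s,\{t\})$ is low for every $t\in T$. Let $X$ be maximal among the values of the low pairs $(s,T'')$ with $T''\subseteq T$. By (L1), $X$ is attained at some $T_1\subseteq T$ with $|T_1|\le2^{\ell-1}$. By $(\dagger)$ and $Q(\ell)$, some $T_2\subseteq T$ with $|T_2|\le2^{\ell-1}$ has $g(s,T_2)\not\subseteq X$. Then $g(s,T_1\cup T_2)\supsetneq X$, so this pair is high.

**Step 2: from above.** Consider the profiles on $\mathcal F^*$ that include $g$ pointwise and agree with it on low pairs. Let $g'$ be a maximal one. Extend it to all contexts by
$$g'(s,T)=\bigcap\{g'(s,T'):T\subseteq T'\in\mathcal F^*\}.$$
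The extension is monotone and includes $g$. It never equals $K$, because $\mathit{Themes}\in\mathcal F^*$.

Let $h'(s,T)$ be the intersection of the $g'$-values of all pairs strictly above $(s,T)$, taken to be $K$ if there are none. Call the pair *coprimitive* if $h'(s,T)\ne g'(s,T)$. Coprimitive pairs have their contexts in $\mathcal F^*$. Each of $g'(s,T)$ and $h'(s,T)$ is an intersection of values of coprimitive pairs $\ge(s,T)$.

The *deficiency* of $Y\subseteq K$ is $k-|Y|$. The $g'$-value of a high pair has deficiency between $1$ and $k-\ell-1$. For $u$ in this range, we prove two claims together by induction on $u$.

- (H1) If $(s,T)$ is high and coprimitive and its value has deficiency $u$, then $T$ is an intersection of at most $2^{u-1}-1$ labels.
- (H2) Let $(s,T)$ be high, and let $Y$ be an intersection of values of coprimitive pairs $\ge(s,T)$. If $Y$ has deficiency $u$, then $g'(s,T')\subseteq Y$ for some $T'\supseteq T$ that is an intersection of at most $2^{u-1}-1$ labels.

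First, (H1) up to $u$ implies (H2) for $u$. Write $Y$ as an irredundant intersection of $q$ such values. Each has deficiency at most $u-q+1$. Let $T'$ be the intersection of their contexts. It uses at most $q(2^{u-q}-1)\le2^{u-1}-1$ labels, and $g'(s,T')\subseteq Y$ by monotonicity.

Next, (H2) below $u$ implies (H1) for $u$. The case $T=\mathit{Themes}$ needs no labels. Otherwise $X=h'(s,T)\subseteq g'(s,\mathit{Themes})\ne K$. Raising the value of $(s,T)$ to $X$ preserves (P1), (P2), non-emptiness and the low values. By maximality, $X$ clashes with $Y=g'(y,T)$ on some edge $e$ that joins $s$ to $y\ne s$ and has $T\subseteq L(e)$.

Either $Y=X$, or $Y$ is comparable with $g'(s,T)$ but not with its superset $X$. In both cases $Y\supsetneq g'(s,T)$. So $X$ and $Y$ have deficiency between $1$ and $u-1$. The pair $(y,T)$ is high, since $g'$ agrees with $g$ on the low pairs of $\mathcal F^*$.

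By (H2), there are $T_1,T_2\supseteq T$ with $g'(s,T_1)\subseteq X$ and $g'(y,T_2)\subseteq Y$. The context $T'=T_1\cap T_2\cap L(e)$ uses at most $2(2^{u-2}-1)+1=2^{u-1}-1$ labels, so it lies in $\mathcal F^*$. If $T'\supsetneq T$, then $g'(s,T')=X$ and $g'(y,T')=Y$, which is a clash on $\mathcal F^*$. Hence $T=T'$.

**Step 3: gluing.** Let $g^*$ equal $g$ on low pairs and $g'$ on high pairs. It satisfies (P1) and (P2), and it agrees with the profile $g'$ on $\mathcal F^*$. Non-emptiness follows by monotonicity from the singletons. Let $e$ join $s$ and $y$, and let $T\subseteq L(e)$.

- *Both pairs are low.* By (L1), both values are attained together on a subset of $T$ with at most $2^\ell$ themes. They do not clash there.
- *Both pairs are high.* Apply (H2) to both values, and intersect the two resulting contexts with $L(e)$. This gives a superset of $T$ that uses fewer than $2^{k-\ell-1}$ labels. By monotonicity both values are the same there as at $T$, so they do not clash.
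- *$(s,T)$ is low and $(y,T)$ is high.* The values have different sizes, so they are distinct. By (L1) and (L2), some $T'\subseteq T$ with $|T'|\le2^{\ell+1}$ has $g^*(s,T')=g^*(s,T)$ and $(y,T')$ high. If $e$ is a support, the values at $T'$ are comparable. Their sizes then give $g^*(s,T)\subseteq g^*(y,T')\subseteq g^*(y,T)$.

Thus $g^*$ is a global profile. □

### Proof of Lemma 4

We use the standard tiling form of computation, which is Theorem 6.1.2 of Börger et al. (1997) combined with the quadratic simulation by one-tape machines. For each language in $\mathrm{NTIME}(n^a)$, it provides a finite set of tiles with horizontal and vertical compatibility relations, a constant $\kappa$, and a linear-time map from words of length $n$ to sequences of $n$ tiles. For every $\tau\ge\kappa n^{2a}$, a word is in the language iff the $\tau\times\tau$ torus has a tiling whose first row begins with its sequence.

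Take $\kappa$ to be an integer, $M=\max\{n,\kappa,2\}$, $d=2a+1$ and $\tau=M^d$. A cell is then a tuple of $2d$ digits. We use two such tuples of variables, $\mathbf x$ and $\mathbf z$, so $N=4d=8a+4$.

Let $\varphi_1,\dots,\varphi_{2d}$ be partial maps on digits with non-empty domains. For symbols $f(\mathbf x)$ and $f'(\mathbf z)$, we can express
$$f(\mathbf x)=f'(\varphi_1(x_1),\dots,\varphi_{2d}(x_{2d}))\quad\text{wherever the right side is defined.}\tag{1}$$
To do so, put $f_0=f$ and $f_{2d}=f'$, and introduce fresh symbols $f_p(z_1,\dots,z_p,x_{p+1},\dots,x_{2d})$ in between. For each $p\ge1$ and $v\in\operatorname{dom}\varphi_p$, require $f_{p-1}\leftrightarrow f_p$ on the box
$$x_p=v,\qquad z_p=\varphi_p(v),\qquad x_q\in\operatorname{dom}\varphi_q\ \ (q>p).$$
Chaining these equivalences gives (1). Conversely, if (1) holds, they are satisfied by setting $f_p=f'(z_1,\dots,z_p,\varphi_{p+1}(x_{p+1}),\dots,\varphi_{2d}(x_{2d}))$ wherever this is defined.

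Adding one modulo $M^d$ splits into $d+1$ cases according to the length of the carry. Each case acts digit by digit through partial maps. For each tile $\sigma$, take a symbol $R_\sigma(\mathbf z)$ saying that cell $\mathbf z$ carries $\sigma$. By (1), we can define three symbols with arguments $\mathbf x$ that give the value of $R_\sigma$ at $\mathbf x$, at its right neighbour and at its upper neighbour.

The requirements that each cell carries exactly one tile and that neighbours are compatible now form a fixed Boolean formula in these symbols, imposed on the full box. The initial sequence gives $n$ unit clauses, each on a box that fixes $\mathbf z$. We bring all clauses to length three by repeating literals and by using auxiliary symbols that depend on all variables.

There are $O(d^2M)$ clauses, and each can be written in time polynomial in $d$ and $M$. The exponent of the running time therefore does not depend on $a$. □

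### Proof of Lemma 5

Let $j=\lfloor k/2\rfloor-3$, so that $j\ge2$, $N\le2^{j-2}$ and $j+6\le k-j$. Choose a set $X$ of $j$ atoms, two further atoms $p_0,p_1$, and sets
$$X\cup\{p_0,p_1\}\subsetneq W_1\subsetneq W_2\subsetneq W_3\subsetneq Z\quad\text{with }|Z|=k-j.$$
Write $X_\varepsilon=X\cup\{p_\varepsilon\}$ and $X_{01}=X\cup\{p_0,p_1\}$.

There is a theme $t_{i,v}$ for each variable $x_i$ and each digit $v$. Let $B_i$ be the block of themes for $x_i$. For a partial assignment $\xi$, let $T_\xi$ consist of the themes $t_{i,\xi(x_i)}$. In the trees below, we repeat blocks as needed to obtain $2^{j-2}$ sets.

1. For each symbol $f$, take an increasing tree with final value $X$ for the blocks of the variables in $S_f$. Its root $a_f$ attacks a statement $v_f$ confined to $\{X,X_0,X_1,X_{01}\}$.
2. For each clause $\gamma$, take a statement $c_\gamma$ confined to $\{W_1,W_2,W_3,Z\}$. Suppose the $i$-th literal of $\gamma$ is false exactly when $f=\varepsilon$. Add two *relays*, confined to $\{X_\varepsilon,W_i\}$ and $\{X_{01},W_i\}$ respectively. Both attack $v_f$ and $c_\gamma$.
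3. Take a decreasing tree with final value $Z$ for all blocks. Its root $o$ attacks each $c_\gamma$ with label $L_\gamma=\{t_{i,v}:1\le i\le N,\ v\in\beta_i\}$, where $\beta$ is the box of $\gamma$.

The construction takes polynomial time.

*A global solution makes $\Phi$ true.* Let $\xi$ assign exactly the variables in $S_f$. At $T_\xi$ the root $a_f$ has the value $X$, so $g(v_f,T_\xi)$ contains $p_0$ or $p_1$. Choose $f(\xi)=\varepsilon$ with $p_\varepsilon\in g(v_f,T_\xi)$.

Suppose a point $\eta$ in the box of $\gamma$ falsifies $\gamma$, and consider its $i$-th literal. By monotonicity, $g(v_f,T_\eta)$ is $X_\varepsilon$ or $X_{01}$. One of the two relays therefore has the value $W_i$. This holds for $i=1,2,3$, so $g(c_\gamma,T_\eta)=Z$. But $g(o,T_\eta)=Z$ by Lemma 3, and $T_\eta\subseteq L_\gamma$. This is a clash.

*If $\Phi$ is true, there is a global solution.* Fix satisfying functions. Say that $T$ *gives $f$ the output $\varepsilon$* if $T_\xi\subseteq T$ for some assignment $\xi$ to $S_f$ with $f(\xi)=\varepsilon$. Use the solutions of Lemma 3(2) on the trees, and define the other values as follows.

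- $g(v_f,T)=X\cup\{p_\varepsilon:T\text{ gives }f\text{ the output }\varepsilon\}$.
- The two relays of the $i$-th literal take $W_i$ if $T$ gives its symbol the falsifying output. Otherwise they take their smaller values.
- $c_\gamma$ takes $W_i$ for the first $i$ whose relays have their smaller values, and takes $Z$ if there is no such $i$.

These values are monotone and respect the lists. It remains to check the new attacks.

The statement $v_f$ has the value $X$ exactly when $T$ misses the block of some variable in $S_f$. In that case $a_f$ does not have the value $X$, and the two lists share nothing else.

A relay has its smaller value only when $p_\varepsilon\notin g(v_f,T)$, so it differs from $v_f$. It differs from $c_\gamma$ by the choice of the latter's value.

Finally, the lists of $o$ and $c_\gamma$ share only $Z$. Suppose both take $Z$ at some $T\subseteq L_\gamma$. Then $T$ has at most one theme in each block, so $T\subseteq T_\eta$ for some point $\eta$ in the box of $\gamma$. Since $T$ gives falsifying outputs to all three literals, $\eta$ falsifies $\gamma$. This contradicts the choice of the functions. □

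## Q & A

**Q1.** Does Theorem 1 allow a *given* interpretation to be checked on small contexts only?

**A.** No. A given interpretation may go wrong at the single context $\mathit{Themes}$. The theorem says that if it is correct on the small contexts, then some interpretation is correct everywhere.

**Q2.** Why does Theorem 2 not contradict the lower bound in Theorem 1?

**A.** Intersections of labels can contain many themes. The fallacies of Proposition 1 are invisible on the small contexts alone, but $\mathcal F^*$ also contains $\mathit{Themes}$.
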